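\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\tree}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\title{Counting generations recovers birth-death rates\\ from trees and hidden birth events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dieselhorst and Stadler proved that time-dependent birth-death models become identifiable once the number of hidden birth events on each branch of the phylogenetic tree is observed. We give a short proof that uses only expected values. The mean generation of a branching node is twice the birth rate integrated since the origin, whatever the death and sampling parameters are. This identifies the birth rate, and explicit formulas for the other parameters follow. One argument covers sampling at the present, sampling through time with removal, and their combination. It assumes continuous rates, a positive birth rate, and a positive sampling probability or sampling rate. The conclusion also holds if the counts are replaced by sums of independent, identically distributed bursts of mutations, one at the start of each branch and one per hidden birth, with an unknown distribution of finite positive mean.
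\end{abstract}

\section{Introduction}
A phylogenetic tree records only part of the history of a population. A birth appears as a branching node when both daughters have sampled descendants. When exactly one of them does, the birth is hidden inside a branch. For the birth-death process with time-dependent rates \citep{kendall}, the part that remains is too small to determine the parameters. Whole families of models, called congruence classes, share one distribution of trees. This happens both for sampling at the present \citep{louca20} and for sampling through time with removal \citep{louca21}.

Hidden births leave a trace if mutations arise at birth, as they do in the burst models of \citet{douglas} and \citet{db}. Motivated by this, \citet[Theorems~2.1 and~2.2]{ds} showed that the tree and the numbers of hidden births on its branches together identify all parameters. Their proof first extends an argument of \citet{bokma} to obtain the Poisson distribution of these numbers. It then compares the Poisson means within a congruence class. For each sampling scheme, the comparison needs a characterization of the congruence classes, together with a closed form or a differential equation for the probability of leaving no sample. The combined scheme is treated by a further argument.

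Here, we count all births, visible and hidden alike, between the origin and a branching node. This number is the generation of the individual that splits at the node. An individual's generation depends only on its past, while its appearance in the tree depends only on its future. We can therefore compute the mean generation in the complete population, where it takes one line. The only formula that we import is the one for the mean population size.

The ingredients have a long history. Generations in branching processes were studied by \citet{samuels}, their sum over the population by \citet{weber}, and the increased birth rate along ancestral lines by \citet{cheek}. Our equation~\eqref{eq:gen} is an elementary instance of the many-to-one principle \citep[see][]{hardy}. For constant rates, \citet[Lemma~2]{bruno} give a related identity, which in the binary case says that the hidden birth rate plus twice the visible birth rate equals twice the birth rate. Describing a tree distribution by its expected numbers of lineages, nodes and tips follows \citet{louca20} and \citet{louca21}. Our contribution is to add the generation count to these three curves and to solve the resulting four equations for the parameters.

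We first prove identifiability for all three sampling schemes at once, and then apply the same count to burst models.

\section{Results}
Time $\tau$ is measured backwards, from the present at $\tau=0$ to the origin at a given $\tau=T>0$.

\begin{definition}[Birth-death model]\label{def:model}
A model $\theta=(\lambda,\mu,\psi,\rho)$ consists of continuous functions $\lambda>0$, $\mu\geq0$, $\psi\geq0$ on $[0,T]$ and a number $\rho\in[0,1]$, such that $\rho>0$ or $\psi$ is strictly positive. The population starts from one individual at time $T$. Independently of all others, each individual splits into two daughters at rate $\lambda(\tau)$, dies at rate $\mu(\tau)$, and is sampled and removed at rate $\psi(\tau)$. Individuals alive at time $0$ are sampled independently with probability $\rho$.
\end{definition}

The dated tree $\tree$ is the union of the ancestral lines of the samples, traced back to time $T$. Its distribution is conditioned on there being at least one sample. (Other conventions are covered after the proof.) We write $B_i$ for the number of hidden births on branch $i$, and we count each individual among its own descendants.

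We use the following classical fact \citep{kendall}. Without conditioning, an individual alive at time $u\geq\tau$ has on average $n(\tau)/n(u)$ living descendants at time $\tau$, where
\begin{equation}\label{eq:n}
n(\tau)=\exp\int_\tau^T\bigl[\lambda(s)-\mu(s)-\psi(s)\bigr]\,\dd s .
\end{equation}
In other words, the mean family size grows at the per capita rate $\lambda-\mu-\psi$. In particular, $n(\tau)$ is the mean population size.

\subsection{Identifiability from trees and hidden birth events}

\begin{theorem}\label{th:main}
Suppose that two models as in Definition~\ref{def:model} give the same distribution of $\tree$ and, almost surely, the same conditional mean $\mathbb{E}(B_i\mid\tree)$ for every branch $i$. Then they have the same $\rho$ and the same rates $\lambda,\mu,\psi$ on $[0,T]$.
\end{theorem}

\begin{proof}
The \emph{generation} of an individual is the number of births on its ancestral line, so the founder has generation $0$. The generation of a branching node is that of the individual that splits there.

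\smallskip\noindent\emph{Counting in the population.}
The sum of the generations of all individuals alive at time $\tau$ is the number of pairs consisting of an earlier birth and a living individual descended from it. Births occur at time $u$ with mean density $n(u)\lambda(u)$, and each produces two daughters. Without conditioning, the sum therefore has mean
\begin{equation}\label{eq:gen}
\int_\tau^T n(u)\lambda(u)\cdot 2\,\frac{n(\tau)}{n(u)}\,\dd u=n(\tau)\Lambda(\tau),
\qquad\text{where}\quad \Lambda(\tau)=2\int_\tau^T\lambda(u)\,\dd u .
\end{equation}

\smallskip\noindent\emph{Counting in the tree.}
For $0<\tau<T$, let $L(\tau)$ be the expected number of lineages of $\tree$ at time $\tau$. Let $S(\tau)$, $V(\tau)$ and $G(\tau)$ be the densities in time of the expected number of tips, the expected number of branching nodes, and the expected sum of the generations of these nodes.

Let $q(\tau)$ be the probability that an individual alive at time $\tau$ has a sampled descendant. Then $q(0)=\rho$, and $q>0$ on $(0,T]$ by the assumption on sampling. The function $q$ is continuous on $[0,T]$, because an individual undergoes an event in an interval of length $h$ with probability $O(h)$.

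Whatever its generation and the earlier history of the population, an individual alive at time $\tau$ lies on the tree with probability $q(\tau)$ and becomes a tip at rate $\psi(\tau)$. It splits at rate $\lambda(\tau)$, and since the daughters evolve independently, the split is a branching node with probability $q(\tau)^2$. All four counts vanish when there is no sample, so the conditioning multiplies their means by $c=1/q(T)$. Equations \eqref{eq:n} and \eqref{eq:gen} thus give
\begin{equation}\label{eq:curves}
L=c\,n\,q,\qquad S=c\,n\,\psi,\qquad V=c\,n\,\lambda q^2,\qquad G=c\,n\Lambda\,\lambda q^2 .
\end{equation}

\smallskip\noindent\emph{Solving for the parameters.}
The two models share $L$, $S$ and $V$, because they share the distribution of $\tree$. The generation of a branching node is the number of earlier branching nodes on its path from the origin, plus the sum of the $B_i$ along that path. Taking conditional means given $\tree$ shows that the models also share $G$. The densities in \eqref{eq:curves} are continuous, so they agree at every point of $(0,T)$. There, \eqref{eq:n}--\eqref{eq:curves} yield, one after the other,
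\begin{equation}\label{eq:inverse}
\lambda=-\frac12\,\frac{\dd}{\dd\tau}\frac{G}{V},\qquad
q=\frac{V}{\lambda L},\qquad
\psi=\frac{qS}{L},\qquad
\mu=\lambda-\psi+\frac{\dd}{\dd\tau}\log\frac{L}{q}.
\end{equation}
Continuity supplies the values at the endpoints, including $\rho=q(0)$.
\end{proof}

\subsubsection*{Implications for the three sampling schemes}
Equal distributions of the hidden counts have equal means. Theorem~\ref{th:main} therefore gives Theorem~2.1 of \citet{ds} when $\psi=0$, their Theorem~2.2 when $\rho=0$, and their result for the combined scheme when both are positive. Their statements concern trees of arbitrary age and rates on all of $[0,\infty)$, and follow by applying ours for arbitrarily large $T$. Their assumptions that the rates are differentiable and that $\mu>0$ are not needed. Identifiability from the joint distribution of $\tree$ and $(B_i)$ follows too, since that distribution determines both objects in our hypothesis.

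\subsubsection*{Other conditioning conventions}
The constant $c$ does not appear in \eqref{eq:inverse}, so its value is irrelevant. Without conditioning, \eqref{eq:curves} holds with $c=1$. A tree conditioned on crown age $T$ consists of two independent copies of $\tree$. If generations are counted from their two founders, then \eqref{eq:curves} holds with $c=2/q(T)$. The theorem and its proof thus apply under both conventions.

\subsection{Identifiability from trees and mutations at birth}
In applications, one observes an evolutionary distance $D_i$ on branch $i$ in place of $B_i$. As in \citet[Section~2.3]{ds}, we let $D_i$ be a sum of $B_i+1$ bursts: one for each hidden birth and one at the start of the branch. This applies to every branch, including the one at the origin. We do not add a molecular clock.

\begin{theorem}\label{th:burst}
Let $\theta$ be as in Definition~\ref{def:model}. Suppose that the bursts are nonnegative, are independent of each other and of the population process, and have a common unknown distribution $F$ with mean $\eta\in(0,\infty)$. Then the joint distribution of $\tree$ and $(D_i)$ determines $\theta$ and $F$.
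\end{theorem}

\begin{proof}
Call the sum of the $D_i$ between the origin and a branching node the distance of that node. For a node of generation $k$, it consists of $k+1$ bursts. The expected sum of the node distances therefore has density $\eta(V+G)$ in time. Dividing by $V$ shows that the data determine the function $\eta(1+\Lambda)$ on $(0,T)$. Its limit at $T$ is $\eta$. Hence $\Lambda=G/V$ is determined, and \eqref{eq:inverse} gives $\theta$.

To recover $F$, fix a Borel set $A$. The distance of a node of generation $0$ has distribution $F$, and the number of other nodes is at most the sum of their generations. So the expected number of branching nodes in $(\tau,T)$ with distance in $A$ differs from $F(A)\int_\tau^T V$ by at most
\[
\int_\tau^T G\;\leq\;\Lambda(\tau)\int_\tau^T V .
\]
Dividing this expected number by $\int_\tau^T V$ and letting $\tau\to T$ gives $F(A)$.
\end{proof}

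This covers Poisson bursts \citep{db} and gamma bursts \citep{douglas}. For these two families, \citet[Theorems~2.3 and~2.4]{ds} reach the same conclusion by identifying the burst parameters and the mean hidden count from the distance distribution of a single branch. We neither use nor reprove those single-branch statements.

\section{Discussion}
Equation~\eqref{eq:curves} shows what the hidden births contribute. The tree alone supplies $V/L=\lambda q$ and $S/L=\psi/q$, the pulled birth and sampling rates of \citet{louca20} and \citet{louca21}. In both, a rate is confounded with the unknown probability $q$. Hidden births supply the ratio $G/V$, from which $q$ cancels. For this reason the proof needs neither a formula nor a differential equation for $q$. It also dispenses with the description of the congruence classes and with the distribution of the hidden counts.

Like the original result, ours concerns distributions and assumes that node times are known. The formulas in \eqref{eq:inverse} differentiate expected values, and we make no claim about their accuracy as estimators from finitely many trees. The argument also relies on all individuals alive at a given time having the same rates. In multi-type or age-dependent populations, an individual's generation may carry information about its chance of leaving samples, and the cancellation in $G/V$ can fail.

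\begin{thebibliography}{99}

\bibitem[Bokma et~al.(2012)]{bokma}
Bokma, F., V. van den Brink, and T. Stadler (2012). Unexpectedly many extinct hominins. \emph{Evolution} 66, 2969--2974.

\bibitem[Bruno et~al.(2026)]{bruno}
Bruno, M., G. Hermange, and S. Trevezas (2026). Retained genealogies and sampling thresholds in Markov branching processes. arXiv:2612.42264.

\bibitem[Cheek and Johnston(2023)]{cheek}
Cheek, D. and S. G. G. Johnston (2023). Ancestral reproductive bias in branching processes. \emph{Journal of Mathematical Biology} 86, 70.

\bibitem[Dieselhorst and Berg(2026)]{db}
Dieselhorst, T. and J. Berg (2026). Phylodynamics of somatic evolution: a likelihood-based approach for cellular reproduction. \emph{Molecular Biology and Evolution} 43, msag002.

\bibitem[Dieselhorst and Stadler(2026)]{ds}
Dieselhorst, T. and T. Stadler (2026). Information on hidden birth events restores identifiability in phylodynamic inference. arXiv:2604.17926.

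\bibitem[Douglas et~al.(2025)]{douglas}
Douglas, J., R. Bouckaert, S. C. Harris, C. W. Carter Jr., and P. R. Wills (2025). Evolution is coupled with branching across many granularities of life. \emph{Proceedings of the Royal Society B} 292, 20250182.

\bibitem[Hardy and Harris(2009)]{hardy}
Hardy, R. and S. C. Harris (2009). A spine approach to branching diffusions with applications to $L^p$-convergence of martingales. \emph{S\'eminaire de Probabilit\'es XLII}, 281--330.

\bibitem[Kendall(1948)]{kendall}
Kendall, D. G. (1948). On the generalized ``birth-and-death'' process. \emph{Annals of Mathematical Statistics} 19, 1--15.

\bibitem[Louca et~al.(2021)]{louca21}
Louca, S., A. McLaughlin, A. MacPherson, J. B. Joy, and M. W. Pennell (2021). Fundamental identifiability limits in molecular epidemiology. \emph{Molecular Biology and Evolution} 38, 4010--4024.

\bibitem[Louca and Pennell(2020)]{louca20}
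Louca, S. and M. W. Pennell (2020). Extant timetrees are consistent with a myriad of diversification histories. \emph{Nature} 580, 502--505.

\bibitem[Samuels(1971)]{samuels}
Samuels, M. L. (1971). Distribution of the branching-process population among generations. \emph{Journal of Applied Probability} 8, 655--667.

\bibitem[Weber et~al.(2016)]{weber}
Weber, T. S., L. Peri\'e, and K. R. Duffy (2016). Inferring average generation via division-linked labeling. \emph{Journal of Mathematical Biology} 73, 491--523.

\end{thebibliography}

\end{document}
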